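# ON ABSENCE OF DELOCALIZED OUTLIERS IN LARGE DIMENSIONAL RANDOM MATRICES WITH INDEPENDENT ENTRIES OF SMALL SKEWNESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $H$ be an $N\times N$ real symmetric matrix with a nonrandom diagonal and independent, symmetrically distributed entries above it. The entries may have different distributions and need have no moments. We show that, with probability at least $1-\varepsilon$, the interval of radius $\varepsilon\|H\|$ around every eigenvalue receives mass at least $c(\varepsilon)/\log N$ from the spectral measure of some coordinate vector. A corresponding result holds for bounded, centered entries of small skewness. The power of the logarithm is optimal, and the skewness condition cannot be removed. Consequently, for data with independent symmetric entries, the largest eigenvalue of the sample covariance matrix is determined to first order by closed walks of any even length much larger than $\log\log N$. As an application, we locate the spectrum of a centered data matrix with i.i.d. entries of arbitrary law when both dimensions grow.

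Keywords: Largest eigenvalue, sample covariance matrix, outliers, spectral measure, Hoeffding decomposition, covering tree.

## 1. INTRODUCTION

An eigenvalue of a sample covariance matrix that stands apart from the others is usually read as evidence of dependence among the variables. To justify this reading, one must know which eigenvalues pure noise can produce. Let $W$ be a $p\times n$ matrix with independent entries, and let $\lambda_{\max}$ be the largest eigenvalue of $WW^\top/n$. For standardized i.i.d. entries and $p/n\to y$, Geman (1980) obtained the limit $(1+\sqrt y)^2$ under a growth condition on all moments. Yin, Bai and Krishnaiah (1984) needed only the fourth moment. Their proof counts closed walks of length much larger than $\log n$, since shorter walks would not detect a single eigenvalue whose eigenvector is spread over all coordinates.

Later work has gone in three directions.

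- Seginer (2000) and Latała, van Handel and Youssef (2018) found the expected norm up to a constant factor, for i.i.d. entries and for arbitrary Gaussian variance profiles respectively.
- Bai and Silverstein (1998) excluded eigenvalues outside the limiting support. Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024) did so for general variance profiles, when the entries are smaller than the norm by a power of the logarithm of the dimension.
- For larger entries, outliers do occur, and they have been traced to localized vectors model by model. See Auffinger, Ben Arous and Péché (2009) for heavy tails, Alt, Ducatez and Knowles (2021) and Tikhomirov and Youssef (2021) for sparse matrices, and Buc-d'Alché and Knowles (2026) for inhomogeneous random graphs.

In this paper we prove a general principle that refers to no model and no limiting distribution. For a real symmetric $N\times N$ matrix $H$ with eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$, let $\mu_a$ be the probability measure giving mass $v_j(a)^2$ to $\lambda_j$. Suppose the entries above the diagonal are independent, centered, suitably normalized and of small skewness. Theorem 4.1 says that, outside an event of probability $\varepsilon$, if $\|H\|\le1$ then **every** eigenvalue $\lambda$ satisfies
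$$\max_a\mu_a([\lambda-\varepsilon,\lambda+\varepsilon])\ge c(\varepsilon)/\log N .$$
The trivial bound is $1/N$. The variance profile is arbitrary, eigenvalues in interior gaps are covered, and their positions may be random. For symmetrically distributed entries, no moment or boundedness condition is needed (Corollary 4.2).

For data matrices we take
$$H=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad N=p+n,\qquad \lambda_{\max}=\|H\|^2/n. \tag{1.1}$$
Thus an isolated principal component created by such noise must put squared weight at least $c/\log N$ on one variable or one observation.

Section 5 shows that, if in addition the variances are small or the underlying graph has few short cycles, the spectrum lies near that of the covering tree. For random signs on regular graphs, Mohanty, O'Donnell and Paredes (2020) proved this when balls of radius much larger than $(\log\log N)^2$ contain at most one cycle. We allow arbitrary weights and degrees, and reach the optimal order $\log\log N$. All our limits are in probability.

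The proof expands a smoothed spectral projection of $H$ into Hoeffding components, which are indexed by graphs. If no coordinate sees the eigenvalue, perturbation theory shows that large connected graphs carry little weight, and changing signs across a cut shows the same for small ones. The use of sign changes to restrict the support of such an expansion appears in Chatterjee (2023), on spin glasses. We also use Lindeberg's replacement method and the Daletskii–Krein formula.

## 2. PRELIMINARIES

Let $N\ge2$, and let $\delta_1,\dots,\delta_N$ be the coordinate vectors. An *edge* is a pair $e=\{a,b\}$ of distinct indices, and $w_e=w_{ab}$ is the corresponding entry of $H$. Put $s_e=Ew_e^2$ and $s_{aa}=0$. We use the following condition.

**(A)** The diagonal of $H$ is nonrandom, the $w_e$ are independent, $Ew_e=0$, $|w_e|\le1$, and $\sum_bs_{ab}\le1$ for every $a$.

Put $\kappa_e=0$ if $w_e$ is symmetrically distributed, and $\kappa_e=E|w_e|^3$ otherwise. The *skewness* of $H$ is $\kappa=\max_a\sum_{b\ne a}\kappa_{ab}$.

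Let $w'$ be an independent copy of $w$. For a function $X$ of $(w,w')$ and a set $U$ of edges, $X^U$ is obtained by interchanging $w_e$ and $w'_e$ for $e\in U$. Write
$$\nabla_eX=X-X^e,\quad \nabla_U=\prod_{e\in U}\nabla_e,\quad \Delta_e=H-H^e,\quad d_U=\prod_{e\in U}|w_e-w_e'|.$$
The product rule is $\nabla_T(XY)=\sum_{U\subset T}(\nabla_UX)(\nabla_{T\setminus U}Y)^U$.

Until the end of Lemma 3.4, we assume (A) and fix $M\ge1$, an integer $k\ge1$, a closed interval $J\subset[-2,2]$, and numbers
$$0<h\le\beta\le\tau^2\le1,\qquad \eta=\sqrt{\beta h}.$$
Constants $C$ depend only on $M$ and $k$. Constants $C_\tau$ may also depend on $\tau$. Define
$$m(H)=\max_{a,\ t\in J}\|(H-t-\mathrm i\eta)^{-1}\delta_a\|,$$
$$\chi(H)=\min\{1,\ (2M/m(H)-1)_+,\ (2-\|H\|)_+\}.$$
Call $H$ *regular* if $\chi(H)>0$, that is, if $m(H)<2M$ and $\|H\|<2$.

**Lemma 2.1 (Cutoff Lemma).** $\sum_eE(\chi(H)-\chi(H^e))^2\le C$.

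*Proof.* The sum equals $2\sum_eE(\chi(H^e)-\chi(H))_+^2$, and the integrand vanishes unless $\|H\|\le4$. Fix such an $H$, and let $u=(H-t-\mathrm i\eta)^{-1}\delta_a$ attain $m(H)$. For $e=\{b,c\}$, the resolvent identity gives $m(H)\le m(H^e)\{1+d_e(|u_b|+|u_c|)\}$. Hence
$$\frac1{m(H^e)}-\frac1{m(H)}\le d_e\frac{|u_b|+|u_c|}{\|u\|}.$$
If $v$ is a unit vector with $|v^\top Hv|=\|H\|$, then
$$\|H\|-\|H^e\|\le2d_e|v_bv_c|. \tag{2.1}$$
Given $H$, we have $\sum_cE\,d_{bc}^2=\sum_{c\ne b}(w_{bc}^2+s_{bc})\le17$. Squaring the two upper bounds and summing over $e$ proves the lemma. ∎

*Remark 1.* For any independent entries with $d_e\le D$, inequality (2.1) and the Efron–Stein inequality give $\operatorname{Var}\|H\|\le2D^2$.

Now fix $t\in J$. Put $z=t+\mathrm ih$, $z_1=t+\mathrm i\tau$, and
$$G=(H-z)^{-1},\qquad G_0=(H-t-\mathrm i\eta)^{-1},\qquad G_1=(H-z_1)^{-1}.$$
Let $P$ be the spectral projection of $H$ for $[t-2h,t+2h]$. If $\|H\|\le2$, then for real vectors $x,y$,
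$$\begin{gathered}\||G|^{1/2}x\|^2\le5\|G_0x\|^2,\qquad h\|Gx\|^2\le\beta\|G_0x\|^2,\qquad \|Px\|^2\le5\eta^2\|G_0x\|^2,\\ \|G_1x\|\le\|G_0x\|,\qquad |y^\top(G-G_1)x|\le\tau\|G_0x\|\,\|G_0y\|.\end{gathered}\tag{2.2}$$
Each bound follows from the corresponding scalar inequality for $|\lambda-t|\le4$. For the last, use $|\lambda-z||\lambda-z_1|\ge(\lambda-t)^2+h\tau\ge(\lambda-t)^2+\eta^2$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put
$$f(\lambda)=\phi((\lambda-t)/h),\qquad g(\lambda)=f(\lambda)(\lambda-z)/h.$$

**Lemma 2.2 (Perturbation Lemma).** Let $0\le l\le k$, and let $H,\Delta_1,\dots,\Delta_l$ be real symmetric matrices such that all $H^U=H-\sum_{j\in U}\Delta_j$ are regular. Write $\nabla_jF(H)=F(H)-F(H-\Delta_j)$. Let $\mathcal X$ be a finite set of real vectors with $\|G_0(H^U)x\|\le2M$ for all $U$ and $x\in\mathcal X$. Suppose each $\Delta_j$ is a sum of at most $2k$ matrices $\alpha xy^\top$ with $x,y\in\mathcal X$ and $|\alpha|\le d_j$. Put
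$$d=d_1\cdots d_l,\qquad A=\max_{U,\ x\in\mathcal X}\|P(H^U)x\|.$$
Then the following hold for $x\in\mathcal X$.

(a) $\|\nabla_1\cdots\nabla_lG_1x\|\le Cd$, and $\|\nabla_1\cdots\nabla_lF(H)x\|\le CdA$ for $F=f,g$.

(b) If $l\ge1$, then $\|\nabla_1\cdots\nabla_{l-1}[f(H)-f(H-\Delta_l)(1-\Delta_lG_1)]x\|\le C\tau dA$.

*Proof.* The case $l=0$ is immediate, so let $l\ge1$. For a permutation $\pi$, put $H_j=H^{\{\pi(1),\dots,\pi(j)\}}$. By induction, any resolvent $R$ satisfies
$$\nabla_1\cdots\nabla_lR=(-1)^l\sum_\pi R(H_0)\Delta_{\pi(1)}R(H_1)\cdots\Delta_{\pi(l)}R(H_l). \tag{2.3}$$
By (2.2), the numbers $y^\top Gx$ and $y^\top G_1x$ with $x,y\in\mathcal X$ are bounded by $C$ and differ by at most $C\tau$, at every $H^U$. This proves the first part of (a).

Let $Q^j_\lambda$ be the eigenprojections of $H_j$, and let square brackets denote divided differences. For smooth $F$,
$$\nabla_1\cdots\nabla_lF(H)=\sum_\pi\sum_{\lambda_0,\dots,\lambda_l}F[\lambda_0,\dots,\lambda_l]\,Q^0_{\lambda_0}\Delta_{\pi(1)}Q^1_{\lambda_1}\cdots\Delta_{\pi(l)}Q^l_{\lambda_l}. \tag{2.4}$$
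Indeed, (2.3) gives this for polynomials, and both sides involve only finitely many values and derivatives of $F$.

For $F=f,g$, the divided difference vanishes unless some node lies in $[t-2h,t+2h]$, and
$$|F[\lambda_0,\dots,\lambda_l]|\le Ch\prod_j|\lambda_j-z|^{-1}.$$
To see this, rescale to $t=0$, $h=1$. A node with $|\lambda_j|>3$ can be deleted if $F(\lambda)$ is replaced by $F(\lambda)/(\lambda-\lambda_j)$. After deleting all such nodes, bound the divided difference by the supremum of a derivative.

Apply (2.4) to a vector $v$ and pair it with a unit vector $u$. Expand each $\Delta_j$ into rank one terms, and choose which node lies in $[t-2h,t+2h]$. The resulting bound is $Cdh$ times a product of $l+1$ sums of the form
$$\sum_\lambda\frac{|\langle x',Q_\lambda y'\rangle|}{|\lambda-z|}\le\||G|^{1/2}x'\|\,\||G|^{1/2}y'\|.$$
Each vector of $\mathcal X$ contributes at most $C$, and $u$ contributes at most $h^{-1/2}$. The sum over the chosen node involves at least one vector of $\mathcal X$, and that vector contributes at most $h^{-1/2}A$. Therefore
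$$\|\nabla_1\cdots\nabla_lF(H)v\|\le CdA\max_U\||G(H^U)|^{1/2}v\|. \tag{2.5}$$
Taking $v=x$ completes (a).

Since $f(H)=g(H)hG$, the bracket in (b) equals
$$(\nabla_lg(H))\,hG+f(H-\Delta_l)\Delta_l(G_1-G).$$
Apply the product rule. By (2.3), a difference of $hGx$ is a combination of vectors $v=hG(H^U)y$, $y\in\mathcal X$, with total coefficient at most $C$ times the product of the relevant $d_j$. For such $v$, the maximum in (2.5) is at most $h^{-1/2}\|v\|\le2M\sqrt\beta\le2M\tau$. This handles the first term. Again by (2.3), a difference of $y^\top(G_1-G)x$ is at most $C\tau$ times the product of the relevant $d_j$. Together with (a), this handles the second term. ∎

## 3. SOME RESULTS ON GRAPH EXPANSIONS AND TREES

A *cluster* $T$ is a connected graph with vertex set $V(T)\subset\{1,\dots,N\}$ and at most $k$ edges. A single vertex is allowed. We also write $T$ for the edge set. Define
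$$\chi_T=\min_{U\subset T}\chi(H^U),\qquad A_T^2=\sum_{U\subset T}\sum_{a\in V(T)}\Big(P_{aa}+\sum_bs_{ab}P_{bb}\Big)^U,$$
where the superscript denotes the interchange, and put
$$\nu=E\,\chi(H)^2\operatorname{tr}P .$$
By (2.2), $A_T\le C\eta$ whenever $\chi_T>0$. On that event, Lemma 2.2 applies to the $\Delta_e$, $e\in T$, with $\mathcal X=\{\delta_a:a\in V(T)\}$ and $A\le A_T$.

**Lemma 3.1.** We have
$$\sum_TE\,\chi_T^2d_T^2A_T^2\le C\nu, \tag{3.1}$$
$$\sum_T\ \sum_{e\notin T,\ e\cap V(T)\ne\emptyset}\ \sum_{U\subset T}E\,d_T^2\big(\chi(H^U)-\chi(H^{U+e})\big)^2\le C. \tag{3.2}$$

*Proof.* In the term of (3.1) indexed by $U$, bound $\chi_T$ by $\chi(H^U)$. Interchanges preserve the law and $d_T$, so in both sums it suffices to treat $U=\emptyset$. Averaging over $w'_T$ replaces $d_T^2$ by the weight $\prod_{e'\in T}(w_{e'}^2+s_{e'})$.

The integrands vanish unless $\|H\|\le4$. On that event, building clusters one edge at a time shows that those containing a given vertex have total weight at most $\sum_{l\le k}17^l\,l!$. Now (3.1) follows from $\sum_a(P_{aa}+\sum_bs_{ab}P_{bb})\le2\operatorname{tr}P$, and (3.2) follows from Lemma 2.1. ∎

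Every square integrable vector function of $w$ has an orthogonal Hoeffding decomposition $F=\sum_SF_S$ over sets of edges. Here $F_S$ depends only on $(w_e)_{e\in S}$ and has mean zero in each of these variables. Write $\|F\|_2^2=E\|F\|^2$.

Order the edges once and for all. Given a vertex $o$ and a set $S$, *explore* $S$ from $o$ as follows: repeatedly take the first unused edge of $S$ that meets $o$ or an edge already taken. This lists the component of $o$ in $S$.

Let $\gamma$ be a possibly empty sequence of at most $k$ distinct edges, each meeting $o$ or an earlier edge. We identify $\gamma$ with its cluster, which contains $o$. Each cluster comes from at most $C$ pairs $(o,\gamma)$.

Let $\Pi_{o,\gamma}$ project onto the components $F_S$ for which the exploration begins with $\gamma$. Let $\Pi^0_{o,\gamma}$ project onto those for which it is exactly $\gamma$. A function of $(w,w')$ is first averaged over $w'$. For fixed $o$, we have the orthogonal decomposition
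$$F=\sum_{|\gamma|<k}\Pi^0_{o,\gamma}F+\sum_{|\gamma|=k}\Pi_{o,\gamma}F. \tag{3.3}$$
The $\Pi_{o,\gamma}$ with $\gamma$ of a given length are mutually orthogonal. So are those with a given last edge, since an exploration uses each edge at most once.

From now on, $f$ stands for $f(H)$, $\chi$ stands for $\chi(H)$, and $L_e=-f(H^e)\Delta_eG_1$.

**Lemma 3.2.** With $e$ denoting the last edge of $\gamma$,
$$\sum_o\sum_{|\gamma|\le k}\|\Pi_{o,\gamma}(\chi f-\chi_\gamma\nabla_\gamma f)\delta_o\|_2^2\le C\eta^2, \tag{3.4}$$
$$\sum_o\sum_{1\le|\gamma|\le k}\|\Pi_{o,\gamma}(\chi_eL_e-\chi_\gamma\nabla_{\gamma-e}L_e)\delta_o\|_2^2\le C\eta^2. \tag{3.5}$$

*Proof.* Let $T\subset\gamma$ and $e'\in\gamma\setminus T$, and suppose $X$ does not depend on $w'_{e'}$. Then $(\chi_TX)^{e'}$ does not depend on $w_{e'}$, so $\Pi=\Pi_{o,\gamma}$ annihilates it. Hence
$$\Pi(\chi_TX)=\Pi(\chi_{T+e'}\nabla_{e'}X)+\Pi\nabla_{e'}Z,\qquad Z=(\chi_T-\chi_{T+e'})X.$$
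We use this identity repeatedly, keeping $T$ connected, until $T=\gamma$.

For (3.4), start from the single vertex $o$. At each step $X=\nabla_Tf\,\delta_o$ with $o\in V(T)$. For (3.5), start from $T=\{e\}$. At each step $X=\nabla_{T-e}L_e\delta_o$ with $e\in T$, and $o$ is unrestricted. In both cases, on $\{\chi_T>0\}$,
$$\sum_o\|X\|^2\le Cd_T^2\eta^2,$$
where the sum is over the permitted $o$. In the first case this is Lemma 2.2(a). In the second, the sum is the squared Hilbert–Schmidt norm of $\nabla_{T-e}L_e$. For $e=\{a,b\}$, the matrix $L_e$ is a sum of two terms of the form $\pm d_e(f(H^e)\delta_a)(G_1\delta_b)^\top$, so the product rule and Lemma 2.2(a) give the bound.

For fixed $o,T,e'$ (and $e$), the error $Z$ does not otherwise depend on $\gamma$. By orthogonality for each length, the sum of $\|\Pi_{o,\gamma}\nabla_{e'}Z\|_2^2$ over $\gamma$ is at most $4k\|Z\|_2^2$. Finally,
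$$(\chi_T-\chi_{T+e'})^2\le\sum_{U\subset T}(\chi(H^U)-\chi(H^{U+e'}))^2,$$
and (3.2) completes the proof. ∎

**Lemma 3.3 (Large components).**
$$\sum_o\sum_{|\gamma|=k}\|\Pi_{o,\gamma}\chi f\delta_o\|_2^2\le\Big(\frac{160M^2}k+C\tau^2\Big)\nu+C\eta^2 .$$

*Proof.* The left side can only increase if $|\gamma|=k$ is replaced by $|\gamma|=l$ with $l\le k$. It is therefore at most $1/k$ times the sum over $1\le|\gamma|\le k$. With $e$ the last edge of $\gamma$, write
$$\chi f=\chi_eL_e+\chi_\gamma\nabla_{\gamma-e}(\nabla_ef-L_e)+(\chi f-\chi_\gamma\nabla_\gamma f)-(\chi_eL_e-\chi_\gamma\nabla_{\gamma-e}L_e).$$
The squared norm of a sum of four terms is at most four times the sum of their squared norms. The last two terms contribute $C\eta^2$ by Lemma 3.2. The second contributes $C\tau^2\nu$ by Lemma 2.2(b) and (3.1).

For the first term, use orthogonality for a given last edge, and then interchange $w_e$ and $w_e'$:
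$$\begin{aligned}\sum_{o,\gamma}\|\Pi_{o,\gamma}\chi_eL_e\delta_o\|_2^2&\le\sum_eE\chi_e^2\|L_e\|_{\rm HS}^2\\&\le8M^2\sum_{e=\{a,b\}}E\chi^2(w_e^2+s_e)(P_{aa}+P_{bb})\le40M^2\nu.\end{aligned}$$
This proves the lemma. ∎

**Lemma 3.4 (Small components).**
$$\sum_o\sum_{|\gamma|<k}\|\Pi^0_{o,\gamma}\chi f\delta_o\|_2^2\le(C\tau^2+C_\tau\kappa)\nu+C_\tau\eta^2 .$$

*Proof.* Fix $(o,\gamma)$, with cluster $T$ and vertex set $V$. Let $B$ be the set of edges with exactly one end in $V$, and let $E_B$ average over $w_B$ and $w'_B$. No set selected by $\Pi^0_{o,\gamma}$ meets $B$, so $\Pi^0_{o,\gamma}=\Pi^0_{o,\gamma}E_B$. By (3.4), it suffices to bound the sum of $\|E_B\chi_T\nabla_Tf\delta_o\|_2^2$.

For $a\in V$, let $u_a=\sum_{b\notin V}w_{ab}\delta_b$. Define $u'_a$ in the same way from $w'$, and put $\xi_a=u_a-u_a'$. Then
$$\Delta_B:=H-H^B=\sum_{a\in V}(\delta_a\xi_a^\top+\xi_a\delta_a^\top).$$
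Put $y=G_1\delta_o$, so that $(1-\Delta_BG_1)\delta_o=(H^B-z_1)y$. Split $y$ into its parts on and off $V$, and use the fact that $(H-z_1)y$ vanishes off $V$. This gives
$$f(H^B)(1-\Delta_BG_1)\delta_o=O+\sum_{a\in V}y_a\{hg(H^B)+(z-z_1)f(H^B)\}\delta_a, \tag{3.6}$$
where
$$O=f(H^B)\sum_{a\in V}\{(u_a'^\top y)\delta_a-y_au_a\}.$$
With $R=f\delta_o-O$ and $\bar\chi=\min(\chi_T,\chi_T^B)$, we have
$$\chi_T\nabla_Tf\delta_o=\bar\chi\nabla_TR+\chi_T^B\nabla_TO+(\chi_T-\bar\chi)\nabla_Tf\delta_o-(\chi_T^B-\bar\chi)\nabla_TO. \tag{3.7}$$

*The first term.* Let $K$ range over the matrices $H^U$ and $H^{U\cup B}$ with $U\subset T$. Put $D=1+\max_{K,a}\|G_0(K)\xi_a\|$. On $\{\bar\chi>0\}$, apply Lemma 2.2 with $\Delta_B$ as the last perturbation, $d_l=D$, and $\mathcal X=\{\delta_a,\xi_a/D:a\in V\}$. Part (b), together with part (a) for the sum in (3.6), gives
$$\|\nabla_TR\|\le C\tau d_T\Big\{D(A_T+A_T^B)+\max_{K,a}\|P(K)\xi_a\|\Big\}.$$

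Let $K=H^U$ be regular, and let $F$ be $P(K)$ or $G_0(K)$. Since $u_a=K\delta_a-\sum_{b\in V}K_{ab}\delta_b$ and $F$ commutes with $K$, we have $\|Fu_a\|\le C\sum_{b\in V}\|F\delta_b\|$. The vector $u'_a$ is independent of $(K,\chi_T)$, and averaging $\|Fu_a'\|^2$ over it gives at most $\sum_bs_{ab}\|F\delta_b\|^2$. For $K=H^{U\cup B}$, the roles of $u_a$ and $u_a'$ are reversed. Hence
$$E_B1_{\{\bar\chi>0\}}D^2\le C,\qquad E_B\bar\chi^2\|P(K)\xi_a\|^2\le CE_B\chi_T^2A_T^2 .$$
By the Cauchy–Schwarz inequality,
$$\|E_B\bar\chi\nabla_TR\|^2\le C\tau^2d_T^2\,E_B\chi_T^2A_T^2. \tag{3.8}$$

*The second term.* Fix all variables except $w_B$. This fixes $\chi_T^B$ and $A_T^B$, and we may assume $\chi_T^B>0$. Replacing $w_B$ by $-w_B$ conjugates each $H^U$ by the diagonal matrix that equals $1$ on $V$ and $-1$ off $V$. It therefore preserves $y$ on $V$, reverses $y$ off $V$, and reverses each $u_a$. Thus **$\nabla_TO$ is an odd function of $w_B$.**

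By the product rule, $\nabla_TO$ is a sum of at most $C$ terms $\varphi F\delta_a$ and $\varphi Fu_a$ with $a\in V$. Here $F=\nabla_Uf(H^B)$, $U\subset T$, does not depend on $w_B$. The scalar $\varphi$ is $(\nabla_{T\setminus U}\,x^\top G_1\delta_o)^U$, where $x=u_a'$ or $x=-\delta_a$, so $\|x\|\le2$.

Since $\|G_1\|\le1/\tau$ for every real symmetric matrix, (2.3) shows that $\varphi$ and its first three derivatives in any $w_e$, $e\in B$, are everywhere at most $C_\tau d_{T\setminus U}$. Lemma 2.2(a), with $\delta_b$ adjoined to $\mathcal X$, gives
$$\|F\delta_a\|^2+\sum_bs_{ab}\|F\delta_b\|^2\le Cd_U^2(A_T^B)^2\qquad(a\in V). \tag{3.9}$$
This also bounds the mean square of $\|Fu_a\|$, even if some of the variables $w_e$ are replaced by $-w_e$ or by $0$. In particular,
$$E_{w_B}\|\nabla_TO\|^2\le C_\tau d_T^2\eta^2. \tag{3.10}$$

By oddness, $2E_{w_B}\nabla_TO$ is the difference between the expectations at $w_B$ and at $-w_B$. Reverse the variables one at a time. A symmetric variable causes no change. For any other $e\in B$, the variables $w_e$ and $-w_e$ have the same first two moments. If $b$ is the end of $e$ outside $V$, Taylor's formula bounds the change in each of the above terms by
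$$C_\tau\kappa_e\,d_{T\setminus U}\,(d_UA_T^B+\|F\delta_b\|).$$
Sum over $e$, using $\kappa_e\le s_e$, the Cauchy–Schwarz inequality and (3.9). We obtain $\|E_{w_B}\nabla_TO\|\le C_\tau\sqrt\kappa\,d_TA_T^B$, and hence
$$\|E_B\chi_T^B\nabla_TO\|^2\le C_\tau\kappa\,d_T^2\,E_B\chi_T^2A_T^2. \tag{3.11}$$

*The last two terms.* The third term of (3.7) vanishes unless $\chi_T>0$, and the fourth vanishes unless $\chi_T^B>0$. By Lemma 2.2(a), (3.10) and the Cauchy–Schwarz inequality, their averages under $E_B$ have squared norm at most $C_\tau\eta^2d_T^2E_B(\chi_T-\chi_T^B)^2$. The Efron–Stein inequality gives
$$E_B(\chi_T-\chi_T^B)^2\le\sum_{U\subset T}\sum_{e\in B}E_B(\chi(H^U)-\chi(H^{U+e}))^2 .$$

Now take expectations and sum over $(o,\gamma)$. Apply (3.1) to (3.8) and (3.11), and (3.2) to the last two terms. ∎

We next introduce the tree used in Section 5. Suppose $H$ has zero diagonal. Take the universal covering tree of the complete graph on $\{1,\dots,N\}$, and give each edge the weight $w_e$ of the edge it covers. Let $\tilde H$ be the resulting weighted adjacency operator.

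Splitting the edges of a rooted tree by the parity of their depth gives two families of disjoint stars. Hence
$$\|\tilde H\|\le2\max_a\|H\delta_a\|\le2\|H\|. \tag{3.12}$$
In the case (1.1), the same argument on each component bounds $\|\tilde H\|$ by the largest row norm of $W$ plus its largest column norm.

**Lemma 3.5.** Suppose $\|H\|\le1$ and $\lambda\in\operatorname{sp}\tilde H$. For every $\varepsilon>0$, the spectral measure of $\tilde H$ at some vertex gives $[\lambda-\varepsilon,\lambda+\varepsilon]$ mass at least $c(\varepsilon)>0$.

*Proof.* Suppose all these masses are at most $\zeta^2$, where $\zeta>0$. Then $R=(\tilde H-\lambda-\mathrm i\zeta)^{-1}$ has norm $1/\zeta$, and its columns have norm at most $K=(1+\varepsilon^{-2})^{1/2}$. It suffices to bound $\|R\|$ in terms of $K$.

Let $ab$ be an edge on the path from $x$ to $y$. Reversing the sign of its weight reverses $R_{xy}$ and preserves the moduli of all entries of $R$. The resolvent identity then gives
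$$|R_{xy}|\le|w_{ab}|(|R_{xa}||R_{by}|+|R_{xb}||R_{ay}|). \tag{3.13}$$
Put $t_j^2=\sup_x\sum_{y:\operatorname{dist}(x,y)\ge j}|R_{xy}|^2$. Square (3.13), average over the first $l$ edges of the path, and sum over $y$. This gives $t_{j+l}^2\le2K^2t_j^2/l$. With $l=\lceil8K^2\rceil$, we get $\sum_jt_j\le2lK$.

Now decompose as in the proof of Haagerup's inequality for free groups. Root the tree, and let $D_j(v)$ be the set of descendants of $v$ in generation $j$. Consider the pairs $(x,y)$ lying $i\ge1$ and $j\ge0$ generations below their last common ancestor $v$. Apply (3.13) to the edge from $v$ to its child $a$ in the direction of $x$. For unit vectors $u,u'$, these pairs contribute to $\sum|u_xR_{xy}u'_y|$ at most
$$2t_{i-1}t_j\sum_v\sum_{a\in D_1(v)}|w_{av}|\,\|u1_{D_{i-1}(a)}\|\,\|u'1_{D_j(v)}\|\le2t_{i-1}t_j.$$
The case $i=0<j$ is symmetric, and the diagonal contributes at most $K$. Thus $\|R\|\le K+4(2lK)^2$. ∎

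## 4. ABSENCE OF DELOCALIZED OUTLIERS

We can now establish the main theorem.

**Theorem 4.1.** For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ with the following property. If $N\ge2$, $H$ satisfies (A), and $\kappa\le c$, then
$$\Pr\Big(\|H\|\le1\ \text{ and }\ \min_{\lambda\in\operatorname{sp}H}\max_a\mu_a([\lambda-\varepsilon,\lambda+\varepsilon])<\frac c{\log N}\Big)\le\varepsilon .$$

*Proof.* Fix $t_0\in[-1,1]$, and take
$$J=[t_0-\varepsilon/2,\,t_0+\varepsilon/2],\qquad M=5/\varepsilon,\qquad h=\beta/\log_2N .$$
Choose $k$ so that $160M^2/k\le1/8$. Then choose $\tau$, and then an upper bound for $\kappa$, so that the coefficients of $\nu$ in Lemmas 3.3 and 3.4 add up to at most $1/4$. These choices depend only on $\varepsilon$. The number $\beta\le\tau^2$ will be chosen last.

Define a measure $\Lambda$, of total mass at most $N$, by
$$\Lambda(I)=E\big[\chi(H)^2\,\#\{j:\lambda_j\in I\}\big].$$
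By (3.3) and Lemmas 3.3 and 3.4, for every $t\in J$,
$$\Lambda([t-h,t+h])\le\sum_o\|\chi f\delta_o\|_2^2\le\tfrac14\Lambda([t-2h,t+2h])+C_\tau\beta h. \tag{4.1}$$
Write $\Lambda_x=\Lambda([t_0-x,t_0+x])$. If $x+h\le\varepsilon/2$, integrate (4.1) over $|t-t_0|\le x+h$ and divide by $2h$. This gives
$$\Lambda_x\le\tfrac12\Lambda_{x+3h}+C_\tau\beta .$$
Iterating $\lfloor\varepsilon/(12h)\rfloor$ times from $x=\varepsilon/4$, we get
$$\Lambda_{\varepsilon/4}\le2N^{1-\varepsilon/(12\beta)}+2C_\tau\beta .$$
Choose $\beta=\beta(\varepsilon)$ so that the right side is at most $\varepsilon^2/5$ for all $N\ge2$. Take $c$ below the bound required of $\kappa$ and below $\beta^2\log2$. Then $c/\log N\le\eta^2$.

Suppose the event in the theorem occurs with an eigenvalue $\lambda$ satisfying $|\lambda-t_0|\le\varepsilon/4$. For every $t\in J$ and every $a$,
$$\|(H-t-\mathrm i\eta)^{-1}\delta_a\|^2\le\eta^{-2}\mu_a([\lambda-\varepsilon,\lambda+\varepsilon])+16/\varepsilon^2\le M^2 .$$
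Thus $\chi(H)=1$, so this case has probability at most $\Lambda_{\varepsilon/4}\le\varepsilon^2/5$. At most $5/\varepsilon$ choices of $t_0$ suffice to cover $[-1,1]$, and the theorem follows. ∎

**Corollary 4.2.** Let $H$ have a nonrandom diagonal and independent, symmetrically distributed entries above it. For every $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$ such that, with probability at least $1-\varepsilon$, every eigenvalue $\lambda$ satisfies
$$\max_a\mu_a\big([\lambda-\varepsilon\|H\|,\lambda+\varepsilon\|H\|]\big)\ge c(\varepsilon)/\log N .$$
Consequently, if $N\to\infty$ and the integers $r$ satisfy $r/\log\log N\to\infty$, then
$$\|H\|=(1+o_P(1))\max_a\|H^r\delta_a\|^{1/r}.$$
In particular, for any $p\times n$ matrix $W$ with independent symmetric entries and $N=p+n$,
$$\lambda_{\max}=\frac{1+o_P(1)}n\max_{i,j}\big\{((WW^\top)^r)_{ii},\ ((W^\top W)^r)_{jj}\big\}^{1/r}. \tag{4.2}$$

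*Proof.* Condition on the moduli of the entries, and put $\sigma^2=\max_a\sum_{b\ne a}w_{ab}^2\le\|H\|^2$. The case $\sigma=0$ is trivial. Otherwise let $K=4/\sqrt\varepsilon$ and $L=E\|H\|+K\sigma$.

By Remark 1, $\operatorname{Var}\|H\|\le8\sigma^2$. So with probability at least $1-\varepsilon/2$,
$$\|H\|\le L\le(1+2K)\|H\|.$$
The matrix $H/L$ satisfies (A) with $\kappa=0$. Apply Theorem 4.1 to it with $\varepsilon/(1+2K)$ in place of $\varepsilon$. This proves the first assertion.

Taking $|\lambda|=\|H\|$ gives $\max_a\|H^r\delta_a\|^2\ge c\,((1-\varepsilon)\|H\|)^{2r}/\log N$. Since $\|H^r\delta_a\|\le\|H\|^r$, the remaining assertions follow. ∎

*Remark 2 (the power of the logarithm is optimal).* Fix a large $d$ with $d-1$ a prime congruent to $1$ modulo $4$. Lubotzky, Phillips and Sarnak (1988) give arbitrarily large $d$-regular graphs on $m$ vertices, of girth at least $c_d\log m$, whose eigenvalues other than the simple eigenvalue $d$ have modulus at most $2\sqrt{d-1}$. Take $m2^{dm/2}$ disjoint copies, with independent symmetric weights $\pm1/d$ on the edges. Then $\log N\asymp m$. With probability tending to one, some copy has only positive weights, so $\|H\|=1$ is an eigenvalue.

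Comparison with the unsigned graph gives $\|H^r\delta_a\|^2\le1/m+(4/d)^r$ for every choice of signs. Taking $r=\lceil\log m/\log(d/4)\rceil$ yields
$$\max_a\mu_a([\tfrac12,\tfrac32])\le8m^{-1+\log4/\log(d/4)} .$$
So $\log N$ in Theorem 4.1 cannot be replaced by $(\log N)^\alpha$ for any $\alpha<1$. The bound on $\|H^r\delta_a\|$ also shows that the formula for $\|H\|$ in Corollary 4.2 can fail for $r=O(\log\log N)$.

*Remark 3 (the skewness condition cannot be removed).* Take bipartite $3$-regular graphs of girth at least $c\log N$, and color their edges properly with colors $1,2,3$. Independently, give an edge of color $j$ the weight $-K_j$ with probability $1/(K_j+1)$, and the weight $1$ otherwise. These weights have mean zero. Call the negative edges *heavy*. Here $K_0=1$, and each constant $K_j$ is large compared with $K_{j-1}^2$.

For $j=3,2,1$ in turn, delete the ends of the heavy edges of color $j$ that are still present. At step $j$, let $D$ be the block on the deleted vertices, and let $B$ be the block coupling them to the remaining ones. Since those heavy edges form a matching,
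$$\|B(D-x)^{-1}B^\top\|\le\frac{9K_{j-1}^2}{K_j-3K_{j-1}-5}\le0.01\qquad(|x|\le5).$$
By the Schur complement formula, a spectral point in $[-5,5]$ before the step is within $0.01$ of the spectrum after it, and conversely. This holds on the graph and on its covering tree.

What remains at the end is the adjacency operator of an induced subgraph. On the tree its norm is at most $2\sqrt2$, so $\operatorname{sp}\tilde H$ avoids $[2.86,4]$. On the graph, if $K_1$ is large, its average degree is at least $2.99$ with probability tending to one. Then $H$ has an eigenvalue $\lambda\in[2.96,3.03]$.

Let $q(x)=(1-(x-\lambda)^2/(6K_3)^2)^r$, with $2r$ the largest even number below the girth. The diagonal entries of $q(H)$ and $q(\tilde H)$ agree, and therefore
$$\max_a\mu_a([\lambda-0.05,\lambda+0.05])\le N^{-c'}$$
for some $c'>0$. Thus $H/(3K_3)$ satisfies (A), has norm at most $1$, and violates the conclusion of Theorem 4.1.

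## 5. THE SPECTRUM AND THE LARGEST EIGENVALUE

Theorem 4.1 reduces the location of the spectrum to a count of short walks.

**Theorem 5.1.** Let $N\to\infty$, and let $H$ satisfy (A), with zero diagonal and $\kappa\to0$. Assume one of the following:

(a) $s_*:=\max_es_e\le N^{-\alpha}$ for a fixed $\alpha>1/2$;

(b) in the graph $\{e:s_e>0\}$, each ball of radius $r_N$ contains at most one cycle, where $r_N/\log\log N\to\infty$.

Then, for every $\varepsilon>0$,
$$\Pr\big(\|H\|\le1,\ \operatorname{sp}H\not\subset\operatorname{sp}\tilde H+[-\varepsilon,\varepsilon]\big)\to0 .$$
If (a) holds and $N\max_eEw_e^4\to0$, the same is true with the two spectra interchanged.

*Proof.* We work on $\{\|H\|\le1\}$, where $\|\tilde H\|\le2$, and we may take $\varepsilon$ small. Suppose an eigenvalue $\lambda$ is at distance more than $5\varepsilon$ from $\operatorname{sp}\tilde H$. Choose $t$ from a fixed finite subset of $[-1,1]$ with $|t-\lambda|\le\varepsilon$. Put
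$$q(x)=(1-(x-t)^2/16)^r,\qquad\theta=(1-\varepsilon^2)^r,$$
where $r=O(\log\log N)$ is the least integer with $(1-\varepsilon^2/4)^r\ge\theta\log^2N$. Then $\|q(\tilde H)\|\le\theta$. By Theorem 4.1, outside an event of arbitrarily small probability, there is $a$ with
$$q(H)_{aa}\ge c\,\theta\log N. \tag{5.1}$$

Group the closed walks at $a$ by their class $\omega$ in the fundamental group of the complete graph. This writes $q(H)_{aa}=\sum_\omega c_\omega$. The $c_\omega$ are entries in distinct positions of one column of $q(\tilde H)$, so $\sum c_\omega^2\le\theta^2$.

In a free group, the centralizer of an element $\omega\ne1$ is cyclic. So $\omega$ commutes with at most $4r$ nontrivial classes of length at most $2r$. Hence
$$(q(H)_{aa}-c_1)^2\le4r\theta^2+Y_a,\qquad Y_a=\sum_{\omega\omega'\ne\omega'\omega}c_\omega c_{\omega'} .$$
For large $N$, (5.1) therefore forces $Y_a\ge\theta^2$. Under (b) this is impossible: the walks of nonzero weight stay in a ball whose fundamental group is cyclic, so $Y_a=0$.

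Under (a), expand the unconditional expectation $EY_a^2$ into quadruples of closed walks at $a$. Their union is connected and has at least two edges outside a spanning tree. By (A), the expected weight of a quadruple has modulus at most $\prod s_e$, taken over its distinct edges.

For a fixed pattern of coincidences among the vertices, summing over the labels along a spanning tree gives at most $s_*^2$. For given lengths there are at most $(8r+1)^{8r}$ patterns. The absolute values of the coefficients of $q$ sum to at most $2^r$. Thus
$$\Pr(\max_aY_a\ge\theta^2)\le N\theta^{-4}16^r(8r+1)^{8r}s_*^2\le N^{1-2\alpha+o(1)}\to0 .$$
This proves the first assertion.

For the second, fix $j$, and let $X_a$ be the difference between the $j$th moment of $\mu_a$ and that of the spectral measure of $\tilde H$ at a vertex above $a$. It is the total weight of the closed walks of length $j$ at $a$ whose class is nontrivial. If the union of four such walks has only one cycle, each of the four traverses every edge of that cycle. The preceding count therefore gives
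$$\sum_aEX_a^4\le C_jN(s_*^2+\max_eEw_e^4)\to0 .$$
By polynomial approximation on $[-2,2]$, the two spectral measures are at bounded Lipschitz distance $o_P(1)$, uniformly in $a$. Lemma 3.5 now places an eigenvalue of $H$ near every point of $\operatorname{sp}\tilde H$. ∎

The example of Remark 2 shows that a small multiple of $\log\log N$ would not suffice in (b).

We return to the setting of Yin, Bai and Krishnaiah, now with no condition on the law of the entries or on $p/n$. Theorem 1.1 of Garza-Vargas and Kulkarni (2021), which rests on a formula of Lehner, shows that for a real symmetric matrix with zero diagonal, $\|\tilde H\|$ equals
$$\rho(H)=\inf_{y_1,\dots,y_N>0}\ \max_a\ \frac1{y_a}\Big\{1+\frac12\sum_{b\ne a}\Big(\sqrt{1+4w_{ab}^2y_ay_b}-1\Big)\Big\}.$$

**Theorem 5.2.** Let $X$ be a $p\times n$ matrix of i.i.d. real random variables, whose law is arbitrary and may depend on $p$ and $n$. Let $W$ be obtained by subtracting the average of all entries from each entry, and let $H$ be as in (1.1). Suppose $\min(p,n)\to\infty$. Then, for every $\varepsilon>0$, with probability tending to one the Hausdorff distance between $\operatorname{sp}H$ and $\operatorname{sp}\tilde H$ is at most $\varepsilon\|W\|$. In particular,
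$$\lambda_{\max}=(1+o_P(1))\,\rho(H)^2/n .$$

*Proof.* We first reduce to bounded entries. Translate the law so that $0$ is a median. With probability at least $1-2^{1-pn}$, the range of the entries is at least their largest modulus.

Break ties by independent uniform marks. Condition on the value $x_*$ and the mark of the entry of largest modulus, but not on its position. If $x_*=0$ there is nothing to prove, so rescale to $|x_*|=1$. The other entries are then i.i.d. with some law $F$ on $[-1,1]$.

Consider an i.i.d. matrix whose entries are set equal to $x_*$ with probability $1/(pn)$ and are drawn from $F$ otherwise. Conditioning on exactly one entry of the first kind, an event of probability at least $1/e$, gives the law just described. It therefore suffices to treat an arbitrary sequence of laws on $[-1,1]$, on the event that the range of the entries is at least $1$.

Put $W_0=X-EX$ and $L=E\|W_0\|+K$, with $K\ge3$ fixed. On the event just mentioned, $\|W_0\|\ge1/2$. By Remark 1, $\operatorname{Var}\|W_0\|\le8$. So, apart from probability $8/K^2$,
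$$\|W_0\|\le L\le(1+4K)\|W_0\| .$$
Also $\max(p,n)\operatorname{Var}X_{11}\le E\|W_0\|^2\le L^2$. Hence the matrix (1.1) built from $W_0/L$ satisfies (A), with $s_*\le2/N$.

Let $w$ be an entry of $W_0/L$. For each $\zeta>0$, we have $N\Pr(|w|>\zeta)\to0$. Otherwise, along a subsequence, each of the $\min(p,n)$ independent lines of length $\max(p,n)$ would contain at least $2/\zeta^2$ such entries with probability bounded below. Then $\|W_0\|^2\ge2L^2$ with probability tending to one, contradicting $E\|W_0\|^2\le L^2$. It follows that $NE|w|^3\le2\zeta+o(1)$ for every $\zeta$. So $\kappa\to0$ and $NEw^4\to0$.

Both parts of Theorem 5.1 now apply to $W_0/L$. Finally,
$$E\|W-W_0\|^2=\operatorname{Var}X_{11}\le2L^2/N.$$
By (3.12), applied to the difference, replacing $W_0$ by $W$ moves both spectra by $o_P(L)$. Letting $K\to\infty$ completes the proof. ∎

*Remark 4.* By the observation after (3.12), in Theorem 5.2 the norm $\|W\|$ is at most $1+o_P(1)$ times the largest row norm plus the largest column norm. Take a fixed standardized law with finite fourth moment, and let $p/n\to y\in(0,\infty)$. These two norms are then asymptotic to $\sqrt n$ and $\sqrt p$ (Bai and Yin, 1993, Lemma 2), and the centering changes the matrix by $O_P(1)$ in norm. This recovers the upper bound $(1+\sqrt y)^2$ of Yin, Bai and Krishnaiah, in probability.
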